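# Finite Homotopy Types of Limiting Subdifferentials of Lipschitz Multiple Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Giner, the limiting subdifferential of a Lipschitz integral functional on $L_p(\Omega,E)$ equals its Clarke subdifferential, and so is convex. Here $\Omega$ is an atomless separable probability space, $E$ is finite dimensional and $1<p<\infty$. We determine how much of this convexity remains for $m$-fold integrals with Lipschitz kernels. Give the limiting subdifferential the weak topology and let the dimension of $E$ vary. The finite complexes that occur as its homotopy type are then exactly the contractible ones for $m=1$, the simply connected ones for $m=2$, and the connected ones for $m\ge3$. We also give an exact formula for this subdifferential. For autonomous kernels we characterize the possible sets of constant limiting subgradients at the origin. Already for a scalar double integral with a piecewise linear kernel, the limiting subdifferential need not be weakly dense in the Clarke subdifferential.

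*Keywords:* Limiting subdifferential, Clarke subdifferential, nonlocal functionals, Young measures, quadratic maps

*Mathematics Subject Classification:* 49J52, 49J53, 28B20, 55P15

## 1. Introduction

The limiting subdifferential of a Lipschitz function can be very far from convex: R. Henrion [11] showed that it may be homeomorphic to the Cantor set. Integration against an atomless measure removes this behaviour. The case of autonomous Lipschitz integrands on $L_2$ is treated in [4]. E. Giner [9, Corollary 3.2] proved, under a lower growth bound, that the limiting and Clarke subdifferentials of an integral functional on a separable $L_p(\Omega,E)$, with $1<p<\infty$ and $\dim E<\infty$, coincide wherever the pointwise Lipschitz rate is $p/(p-1)$-integrable. He also obtained density theorems without Lipschitz assumptions. P. Mehlitz and G. Wachsmuth [14], [15] computed the limiting normal cone to a decomposable set and showed that it need not be closed. More recently, the Clarke formulas have been extended to measures with atoms and to infinite dimensional ranges [7], [8]. All these results concern single integrals.

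We ask how far Giner's theorem extends to interaction energies such as
$$u\mapsto\iint f(u(s),u(t))\,d\mu(s)\,d\mu(t),$$
and more generally to $m$-fold integrals. We keep the other hypotheses as favourable as possible: the measure is an atomless probability and the kernel is globally Lipschitz. The relaxation of double integrals has been studied by means of products of Young measures [17], [1], and it can destroy the double integral form [13]. We know of no earlier description of their limiting subdifferentials.

Convexity turns out to be lost in two steps (Theorem 3.1). For double integrals a form of simple connectedness survives, and every simply connected finite complex occurs up to homotopy. From triple integrals on, every connected finite complex occurs. The reason is that atomlessness yields interpolation of degree $m$ between subgradients (Theorem 3.2). For the constant subgradients of autonomous kernels at the origin it yields nothing more (Theorem 3.3). The topological part of the argument is a construction of quadratic images of a simplex with any prescribed simply connected finite homotopy type (Theorem 3.4). Related questions about holes, for product numerical ranges and products of planar convex sets, are studied in [18].

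Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

## 2. Preliminaries

Throughout, $1<p<\infty$, $p^{-1}+q^{-1}=1$, and $E$ is a Euclidean space identified with its dual. The probability space $(\Omega,\mathcal S,\mu)$ is atomless, and $L_p=L_p(\Omega,E)$ is separable. We identify $E$ with the constant functions and write $\bar\xi=\int\xi\,d\mu$.

Let $J:L_p\to\mathbb R$ be Lipschitz and let $\eta\ge0$. We denote by $\partial^F_\eta J(u)$ the set of $\xi\in L_q$ such that
$$\liminf_{v\to u}\frac{J(v)-J(u)-\langle\xi,v-u\rangle}{\|v-u\|_p}\ge-\eta .$$
The Fréchet subdifferential is $\partial^FJ=\partial_0^FJ$. The limiting subdifferential $\partial^LJ(x)$ consists of the weak limits of sequences $\xi_k\in\partial^FJ(u_k)$ with $u_k\to x$. Since $L_p$ is an Asplund space, the following facts hold.

**(F1)** If $u_k\to x$, $\eta_k\to0$, and $\xi_k\in\partial^F_{\eta_k}J(u_k)$ converges weakly to $\xi$, then $\xi\in\partial^LJ(x)$ [16, Theorems 1.89 and 2.34].

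**(F2)** The Clarke subdifferential is $\partial^CJ(x)=\overline{\mathrm{co}}\,\partial^LJ(x)$ [16, Theorem 3.57].

**Definition 2.1.** A *Lipschitz kernel of order $m$* is a function $f:\Omega^m\times E^m\to\mathbb R$, measurable in the first variable, such that $f(\cdot,0)$ is integrable and, for some constant $c$,
$$|f(\omega,a)-f(\omega,b)|\le c\sum_{j=1}^m|a_j-b_j| .$$
It is *autonomous* if it does not depend on $\omega$. We put $u^{(m)}(\omega)=(u(\omega_1),\dots,u(\omega_m))$ and
$$J_f(u)=\int_{\Omega^m}f(\omega,u^{(m)}(\omega))\,d\mu^{\otimes m}(\omega).$$

The functional $J_f$ is Lipschitz on $L_p$. The set of $(\omega,a)$ such that $f(\omega,\cdot)$ is differentiable at $a$ is measurable. On this set let $g_j(\omega,a)$ be the partial gradient with respect to $a_j$, and put $g_j=0$ elsewhere. Then $g_j$ is measurable and $|g_j|\le c$.

The set $W=\{\xi\in L_q:|\xi|\le mc\text{ a.e.}\}$ is convex and weakly compact. Fix functions $y_k$ with $\|y_k\|_\infty\le1$ and with dense linear span in $L_p$. The norm
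$$|\xi|_w=\sum_{k\ge1}2^{-k}|\langle\xi,y_k\rangle|$$
induces the weak topology on $W$.

**Definition 2.2.** For $x\in L_p$ and $\delta>0$, let $\mathcal Y_\delta(x)$ be the convex set of measurable functions $\rho:\Omega\times E\to[0,\infty)$ such that every $\rho(s,\cdot)$ is a probability density and
$$\iint|a-x(s)|^p\rho(s,a)\,da\,d\mu(s)\le\delta^p .$$
For such a $\rho$, define $Q(\rho)\in W$ by
$$\langle Q(\rho),y\rangle=\int_{\Omega^m}\int_{E^m}\sum_{j=1}^m\langle g_j(\omega,a),y(\omega_j)\rangle\prod_{k=1}^m\rho(\omega_k,a_k)\,da\,d\mu^{\otimes m}(\omega).$$

Let $\Delta_n=\mathrm{co}\{e_1,\dots,e_n\}\subset\mathbb R^n$ be the standard simplex.

**Definition 2.3.** A subset $K$ of a vector space is *convex of degree $m$* if, for every $n$ and all $\xi_1,\dots,\xi_n\in K$, there is a polynomial map $P$ of degree at most $m$ with $P(\Delta_n)\subset K$ and $P(e_i)=\xi_i$ for all $i$.

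For $m=1$ this is ordinary convexity. The image of a simplex under a polynomial map of degree at most $m$ is convex of degree $m$, as one sees by composing with affine maps.

A *finite complex* means a nonempty finite CW complex. Simply connected spaces are understood to be path connected. Besides elementary homotopy theory, we use the following facts.

**(T1)** A finite complex is a Euclidean neighbourhood retract and is homotopy equivalent to a finite simplicial complex. If it is simply connected, it is homotopy equivalent to a finite complex with one $0$-cell and no $1$-cells [10, Corollary A.10, Theorem 2C.5, Proposition 4C.1].

**(T2)** A union of faces of a simplex is homotopy equivalent to the nerve of that family of faces [2, Theorem 10.6].

**(T3)** A compact semialgebraic set has a triangulation in which a given closed semialgebraic subset is a subcomplex [3, Theorem 9.2.1].

## 3. Main results

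**Theorem 3.1.** *Let $X$ be a finite complex and let $m\ge1$. The following assertions are equivalent.*

*(a) There are a Euclidean space $E$, a Lipschitz kernel $f$ of order $m$ and a point $x\in L_p(\Omega,E)$ such that $\partial^LJ_f(x)$, with the weak topology, is homotopy equivalent to $X$.*

*(b) The complex $X$ is contractible (if $m=1$), simply connected (if $m=2$), or connected (if $m\ge3$).*

*When (b) holds, one can take $x=0$ and $f$ autonomous, symmetric and independent of $p$, in such a way that the homotopy equivalence also holds for the norm topology.*

The restrictions on $X$ come from the next theorem. For $m=1$, together with (F2), it gives back the equality $\partial^LJ_f=\partial^CJ_f$ of [9] for Lipschitz integrands.

**Theorem 3.2.** *For every Lipschitz kernel $f$ of order $m$ and every $x\in L_p$,*
$$\partial^LJ_f(x)=\bigcap_{\delta>0}\overline{Q(\mathcal Y_\delta(x))}^{\,w}.\tag{1}$$
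*This set is nonempty, weakly compact and convex of degree $m$. If $m=2$, every loop in it is null-homotopic in each of its neighbourhoods, for the weak topology.*

For constant subgradients of autonomous kernels, convexity of degree $m$ cannot be improved.

**Theorem 3.3.** *Let $K\subset E$ and $m\ge1$. There is an autonomous Lipschitz kernel $f$ of order $m$ with*
$$\partial^LJ_f(0)\cap E=K$$
*if and only if $K$ is nonempty, compact and convex of degree $m$. The kernel can be chosen symmetric and independent of $p$.*

*For any such kernel, $K$ is a strong deformation retract of $\partial^LJ_f(0)$ in the weak and norm topologies, and $\partial^CJ_f(0)\cap E=\mathrm{co}\,K$.*

**Theorem 3.4.** *Every simply connected finite complex is homotopy equivalent to the image of a simplex under a polynomial map of degree at most two into a Euclidean space. The same holds for every connected finite complex with degree at most three.*

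Here are two small examples.

**Corollary 3.5.**

*(a) For $E=\mathbb R^3$ there is an autonomous Lipschitz kernel of order two such that $\partial^LJ_f(0)$ deformation retracts onto a topological two-sphere.*

*(b) For $E=\mathbb R$ and*
$$J(u)=\int|u(s)|\,d\mu(s)-\iint|u(s)-u(t)|\,d\mu(s)\,d\mu(t),$$
*the set $\partial^LJ(0)$ is not convex.*

*In both cases the limiting subdifferential at $0$ is not weakly dense in the Clarke subdifferential.*

In Theorem 3.1 the dimension of $E$ depends on $X$. For a double integral whose limiting subdifferential does not have the homotopy type of a finite complex, we assert simple connectedness only in the neighbourhood form of Theorem 3.2.

## 4. Proofs

**Proof of Theorem 3.2.** Write $J=J_f$, $\mathcal Y_\delta=\mathcal Y_\delta(x)$ and $K_\delta=\overline{Q(\mathcal Y_\delta)}^{\,w}$. The two inclusions in (1) come from two lemmas. The first uses the familiar approximation of subgradients by gradients of mollifications; compare [6].

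**Lemma 4.1.** *If $\|u-x\|_p<\delta$, then $\partial^FJ(u)\subset K_\delta$.*

**Proof of Lemma 4.1.** Let $\theta_\varepsilon$ be a smooth probability density supported in the ball of radius $\varepsilon$ in $E$. Put
$$f_\varepsilon(\omega,a)=\int_{E^m} f(\omega,a+h)\prod_k\theta_\varepsilon(h_k)\,dh,\qquad J_\varepsilon=J_{f_\varepsilon}.$$
Then $|J_\varepsilon-J|\le mc\varepsilon$. By dominated convergence, $J_\varepsilon$ is Gâteaux differentiable at every $v$, with gradient $Q(\rho_{v,\varepsilon})$, where $\rho_{v,\varepsilon}(s,a)=\theta_\varepsilon(a-v(s))$.

Let $\xi\in\partial^FJ(u)$, and let $\eta>0$ satisfy $\|u-x\|_p+2\eta<\delta$. Choose $r\in(0,\eta)$ such that
$$J(v)-J(u)-\langle\xi,v-u\rangle\ge-\eta r\qquad\text{when }\|v-u\|_p\le r .$$
Choose $\varepsilon\in(0,\eta)$ with $2mc\varepsilon\le\eta r$. Then $u$ minimizes $J_\varepsilon-\langle\xi,\cdot\rangle$ on this closed ball up to an error $2\eta r$.

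Ekeland's principle [5] gives a point $v$ with $\|v-u\|_p\le r/2$ that minimizes $J_\varepsilon-\langle\xi,\cdot\rangle+4\eta\|\cdot-v\|_p$ on the ball. Since $v$ is an interior point,
$$\|Q(\rho_{v,\varepsilon})-\xi\|_q\le4\eta .$$
By Minkowski's inequality $\rho_{v,\varepsilon}\in\mathcal Y_\delta$. Now let $\eta\to0$. $\square$

**Lemma 4.2.** *Let $\rho\in\mathcal Y_\delta$ and $\eta>0$. There are $u\in L_p$ and $\xi\in W\cap\partial^F_\eta J(u)$ such that $\|u-x\|_p\le2\delta$ and $|\xi-Q(\rho)|_w\le\eta$.*

**Proof of Lemma 4.2.** By the randomization lemma [12, Lemma 3.22], there is a measurable map $\psi:\Omega\times[0,1]\to E$ such that $\psi(s,Z)$ has density $\rho(s,\cdot)$ when $Z$ is uniform on $[0,1]$. Partition $\Omega$ into $n\ge m$ cells of measure $1/n$. Take independent uniform variables $Z_1,\dots,Z_n$, and define a random function by $u(s)=\psi(s,Z_i)$ on the $i$th cell.

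We have $\mathbb E\|u-x\|_p^p\le\delta^p$. Hence $u\in L_p$ almost surely, and $\|u-x\|_p\le2\delta$ with probability at least $1/2$.

Let $R_n\subset\Omega^m$ be the set of points whose coordinates lie in distinct cells. Let $J^n$ be defined like $J$, with the integral restricted to $R_n$. When one coordinate is fixed, the corresponding section of $\Omega^m\setminus R_n$ has measure at most $m^2/n$. Therefore $J-J^n$ is Lipschitz with constant $cm^3/n$.

For $\omega\in R_n$, the random vector $u^{(m)}(\omega)$ has density $\prod_k\rho(\omega_k,a_k)$. By the theorems of Rademacher and Fubini, almost surely $f(\omega,\cdot)$ is differentiable at $u^{(m)}(\omega)$ for almost every $\omega\in R_n$.

For such an outcome, $J^n$ is Fréchet differentiable at $u$. Indeed, for an increment $h$, the first order remainder of the integrand has absolute value $\kappa_h(\omega)\sum_j|h(\omega_j)|$, where $0\le\kappa_h\le2c$ and $\kappa_h\to0$ in measure as $\|h\|_p\to0$. Its integral is at most $m\|\kappa_h\|_q\|h\|_p$, which is $o(\|h\|_p)$ because $q<\infty$.

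The gradient $\xi_n$ of $J^n$ at $u$ thus belongs to $W\cap\partial^F_{cm^3/n}J(u)$. For bounded $y$,
$$\langle\xi_n,y\rangle=\int_{R_n}H\,d\mu^{\otimes m},\qquad H(\omega)=\sum_j\langle g_j(\omega,u^{(m)}(\omega)),y(\omega_j)\rangle .$$
The expectation of this integral tends to $\langle Q(\rho),y\rangle$, since $\mu^{\otimes m}(R_n)\to1$.

The variables $H(\omega)$ and $H(\omega')$ are bounded by $mc\|y\|_\infty$. They are independent unless a coordinate of $\omega$ and a coordinate of $\omega'$ share a cell, and such pairs $(\omega,\omega')$ have measure at most $m^2/n$. So the variance of $\langle\xi_n,y\rangle$ tends to zero.

It follows that $|\xi_n-Q(\rho)|_w\to0$ in probability. For large $n$, some outcome has all the required properties. $\square$

**End of the proof of Theorem 3.2.** Lemma 4.1 gives $\partial^LJ(x)\subset K_\delta$ for every $\delta$. Conversely, if $\xi\in\bigcap_\delta K_\delta$, choose $\rho_k\in\mathcal Y_{1/k}$ with $|Q(\rho_k)-\xi|_w\to0$. Lemma 4.2 with $\eta=1/k$, followed by (F1), gives $\xi\in\partial^LJ(x)$. This proves (1).

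Put $K=\partial^LJ(x)$. The sets $K_\delta$ are nested and weakly compact, and they are nonempty because $\rho_{x,\delta}\in\mathcal Y_\delta$. Hence $K$ is nonempty and weakly compact.

Let $\xi_1,\dots,\xi_n\in K$, and choose $\rho_i^k\in\mathcal Y_{1/k}$ with $Q(\rho_i^k)\to\xi_i$ weakly. For $t\in\Delta_n$, expansion of the product in Definition 2.2 gives
$$Q\Big(\sum_it_i\rho_i^k\Big)=\sum_{i_1,\dots,i_m}b^k_{i_1\dots i_m}t_{i_1}\cdots t_{i_m},\qquad b^k_{i_1\dots i_m}\in W .$$
Along a subsequence all the coefficients converge weakly. The limit polynomial sends $e_i$ to $\xi_i$, and it maps $\Delta_n$ into $K$ by (1). Thus $K$ is convex of degree $m$.

Finally let $m=2$, let $\zeta:[0,1]\to K$ be a weakly continuous loop, and let $\varepsilon>0$. Denote by $U_\varepsilon$ the set of points of $W$ at $|\cdot|_w$-distance less than $\varepsilon$ from $K$. Since $K$ is compact, it suffices to contract $\zeta$ in $U_{4\varepsilon}$.

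By compactness, $K_\delta\subset U_\varepsilon$ for some $\delta$. Choose $0=s_0<\dots<s_n=1$ so that $\zeta$ has oscillation less than $\varepsilon$ on each $[s_i,s_{i+1}]$. Choose $\rho_i\in\mathcal Y_\delta$, with $\rho_n=\rho_0$, such that $|Q(\rho_i)-\zeta(s_i)|_w<\varepsilon$. The chords
$$c_i(\tau)=(1-\tau)Q(\rho_i)+\tau Q(\rho_{i+1}),\qquad0\le\tau\le1,$$
have length less than $3\varepsilon$. The linear homotopy from $\zeta$ to the polygon formed by these chords stays in $U_{2\varepsilon}$.

Since $Q$ is quadratic, there is $D_i\in L_q$ such that
$$Q((1-\tau)\rho_i+\tau\rho_{i+1})=c_i(\tau)+\tau(1-\tau)D_i .\tag{2}$$
Deform the chord into this arc through
$$c_i(\tau)+\lambda\tau(1-\tau)D_i,\qquad0\le\lambda\le1 .$$
This homotopy fixes the endpoints and stays in the convex set $W$. Given $\lambda$ and $\tau$, there is $\tau'\in[0,1/2]$ with $\tau'(1-\tau')=\lambda\tau(1-\tau)$. The displayed point differs from the value of (2) at $\tau'$ by $c_i(\tau)-c_i(\tau')$. It is therefore within $3\varepsilon$ of $K_\delta$, and so it lies in $U_{4\varepsilon}$.

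The resulting loop is the image under $Q$ of a loop in the finite dimensional convex set $\mathrm{co}\{\rho_0,\dots,\rho_n\}$. Hence it contracts in $K_\delta$. $\square$

**Proof of Theorem 3.3.** We first describe the constant subgradients.

**Lemma 4.3.** *Let $f$ be autonomous, $G=\sum_jg_j$ and $K_f=\partial^LJ_f(0)\cap E$.*

*(a) If $\xi\in\partial^LJ_f(0)$ and $0\le\lambda\le1$, then $(1-\lambda)\xi+\lambda\bar\xi\in\partial^LJ_f(0)$.*

*(b) The set $K_f$ consists of the limits of the convergent sequences $\int G\,d\nu_k^{\otimes m}$, where the $\nu_k$ are absolutely continuous probability measures on $E$ with $\int|a|^p\,d\nu_k\to0$.*

**Proof of Lemma 4.3.** For $\rho\in\mathcal Y_\delta(0)$ put $\bar\rho(a)=\int\rho(s,a)\,d\mu(s)$. By Fubini's theorem,
$$Q(\rho)(s)=\int_E V_{\bar\rho}(a)\rho(s,a)\,da,\tag{3}$$
where
$$V_{\bar\rho}(a)=\sum_j\int g_j(a_1,\dots,a_{j-1},a,a_{j+1},\dots,a_m)\prod_{k\ne j}\bar\rho(a_k)\,da_k .$$
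The function $(1-\lambda)\rho+\lambda\bar\rho$ belongs to $\mathcal Y_\delta(0)$ and has the same average $\bar\rho$. By (3), its image under $Q$ is $(1-\lambda)Q(\rho)+\lambda\int Q(\rho)\,d\mu$. Since taking the mean is weakly continuous, (1) gives (a).

If $\nu$ has density $\bar\rho$, then $\int Q(\rho)\,d\mu=\int G\,d\nu^{\otimes m}$. Moreover $Q(\rho)$ is constant when $\rho$ does not depend on $s$. These two remarks and (1) give the two inclusions in (b). $\square$

By Lemma 4.3(a), the homotopy $(1-\lambda)\xi+\lambda\bar\xi$ is a strong deformation retraction of $\partial^LJ_f(0)$ onto $K_f$, in both topologies. In particular $K_f$ is the image of $\partial^LJ_f(0)$ under the linear map $\xi\mapsto\bar\xi$. By Theorem 3.2 it is nonempty, compact and convex of degree $m$. By (F2), the mean of every Clarke subgradient lies in $\mathrm{co}\,K_f$, and $\mathrm{co}\,K_f\subset\partial^CJ_f(0)$.

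It remains to construct a kernel for a given nonempty compact set $K\subset E$ that is convex of degree $m$. Let $\Delta_\infty$ be the set of probability vectors in $\ell_1$.

**Lemma 4.4.** *There is a bounded symmetric $m$-linear map $B:(\ell_1)^m\to E$ such that $P(t)=B(t,\dots,t)$ maps $\Delta_\infty$ into $K$ and the points $P(e_i)$ are dense in $K$.*

**Proof of Lemma 4.4.** Let $(k_i)$ be a dense sequence in $K$. For every $n$ choose $P_n:\Delta_n\to K$ of degree at most $m$ with $P_n(e_i)=k_i$. Using $\sum t_i=1$, write
$$P_n(t)=\sum b^n_{i_1\dots i_m}t_{i_1}\cdots t_{i_m}$$
with symmetric coefficients.

Each coefficient is determined by the restriction of $P_n$ to a face with at most $m$ vertices. The supremum over such a face is a norm on the finite dimensional space of forms of degree $m$ in the corresponding variables. Since $K$ is bounded, all the coefficients are bounded by a single constant.

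Along a diagonal subsequence every coefficient converges, and the limits define $B$. We have $P(e_i)=k_i$, and $P(t)\in K$ for every finitely supported $t\in\Delta_\infty$. Continuity extends this to all of $\Delta_\infty$. $\square$

**End of the proof of Theorem 3.3.** We let the distance to the origin select a point of $\Delta_\infty$. The selection varies very slowly, as in the classical example $r\sin\log\log(1/r)$.

Let $M$ be the norm of $B$. Choose a $1$-Lipschitz polygonal path $\gamma:[0,\infty)\to\Delta_\infty$ that visits every $e_i$ at arbitrarily large times. For $r>0$ put
$$\ell(r)=1+\log^+(1/r),\qquad\chi(r)=\gamma(\log\ell(r)).$$
The local Lipschitz rate of $\chi$ at $r$ is at most $1/(r\ell(r))$.

Give $E^m$ the norm $\|a\|=\max_j|a_j|$. For a nonempty set $I\subset\{1,\dots,m\}$ put
$$r_I(a)=\max_{i\in I}|a_i|,\qquad a_I=\frac1{|I|}\sum_{i\in I}a_i .$$
Where $r_I(a)>0$, define
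$$h_I(a)=B\big(\chi(r_{I\cup\{1\}}(a)),\dots,\chi(r_{I\cup\{m\}}(a))\big),\qquad f_I(a)=\langle h_I(a),a_I\rangle ,$$
and put $f_I(a)=0$ where $r_I(a)=0$. Our kernel is the symmetric function
$$f=\sum_{I\ne\emptyset}(-1)^{|I|+1}f_I .$$

All the radii occurring in $h_I(a)$ lie between $r_I(a)$ and $\|a\|$. Hence
$$|h_I|\le M,\qquad\operatorname{lip}h_I(a)\le\frac{mM}{r_I(a)\,\ell(\|a\|)},\qquad|a_I|\le r_I(a).\tag{4}$$
Thus $f_I$ is continuous, and its local Lipschitz rate is at most $(m+1)M$ outside the linear subspace $\{r_I=0\}$. A segment either lies in this subspace or meets it at most once. So $f_I$, and hence $f$, is globally Lipschitz.

Suppose that all the $a_i$ are nonzero, and let $j$ minimize $|a_j|$. If $I$ is nonempty and $j\notin I$, then $h_I(a)=h_{I\cup\{j\}}(a)$. These terms cancel in pairs, so
$$\sum_{I\neq\emptyset}(-1)^{|I|+1}h_I(a)=h_{\{j\}}(a)=B(\chi(|a_1|),\dots,\chi(|a_m|)).$$
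For $v\in E$ and $a'=a+\tau(v,\dots,v)$ with $\tau$ small, we have
$$f_I(a')-f_I(a)=\tau\langle h_I(a'),v\rangle+\langle h_I(a')-h_I(a),a_I\rangle .$$
Sum with signs, divide by $\tau$, and let $\tau\to0$. By (4) we obtain, for almost every $a$,
$$\big|G(a)-B(\chi(|a_1|),\dots,\chi(|a_m|))\big|\le\frac{2^mmM}{\ell(\|a\|)} .$$

The right-hand side is bounded and tends to zero as $a\to0$. For any sequence $(\nu_k)$ of absolutely continuous probability measures with $\int|a|^pd\nu_k\to0$, multilinearity therefore gives
$$\int G\,d\nu_k^{\otimes m}-P\Big(\int\chi(|a|)\,d\nu_k(a)\Big)\longrightarrow0 .\tag{5}$$
Since $P(\Delta_\infty)\subset K$, Lemma 4.3(b) shows that $K_f\subset K$.

Conversely, fix $i$ and choose $r_k\to0$ with $\chi(r_k)=e_i$. Let $\nu_k$ be uniform on the shell $r_k\le|a|\le2r_k$. On this shell $\|\chi(|a|)-e_i\|_1\le1/\ell(2r_k)$. Then (5) and Lemma 4.3(b) give $P(e_i)\in K_f$. As $K_f$ is closed, $K_f=K$. $\square$

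**Proof of Theorem 3.4.** In both degrees we construct a map that identifies points only inside a contractible set.

**Lemma 4.5.** *Let $P$ be a continuous map from a simplex $\Delta$ into a Euclidean space. Let $A\subset\Delta$ be closed, semialgebraic and contractible. Suppose that $A$ contains every fibre of $P$ with more than one point. Then $P(A)$ is a strong deformation retract of $P(\Delta)$.*

**Proof of Lemma 4.5.** By (T3), $(\Delta,A)$ is a CW pair. Both spaces are contractible, so there is a strong deformation retraction $H$ of $\Delta$ onto $A$ [10, Corollary 0.20]. The map $P\circ H$ is constant on the fibres of the quotient map
$$P\times\mathrm{id}:\Delta\times[0,1]\to P(\Delta)\times[0,1].$$
It therefore induces the required homotopy. $\square$

*The cubic case.* By (T1) we may start from a connected finite simplicial complex $N$, realized in a Euclidean space. Take a spanning tree of $N$. For each simplex of $N$, attach a new copy of it to the tree at one of its own vertices. The resulting complex $L$ is contractible. Every cycle in its graph lies in a single copy, so any set of pairwise adjacent vertices spans a simplex of $L$.

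Let $\Delta$ be the simplex on the vertices of $L$. Let $\varphi$ be the linear map sending each vertex to its original in $N$, so that $\varphi(|L|)=|N|$. Let $R(t)$ be the sum of the products $t_it_j$ over the pairs of distinct nonadjacent vertices. Its zero set in $\Delta$ is $|L|$. Put
$$P(t)=(\varphi(t),R(t)\,t).$$
The sum of the coordinates of $R(t)t$ is $R(t)$, so $P(t)$ determines $t$ whenever $R(t)>0$. Lemma 4.5 with $A=|L|$ gives $P(\Delta)\simeq|N|\times\{0\}$.

*The quadratic case.* A quadratic map that identifies two points also folds the segment between them. To control these extra identifications we need a special simplicial model.

**Lemma 4.6.** *Every simply connected finite complex is homotopy equivalent to a finite simplicial complex $N$ having a contractible subcomplex $T$, of dimension at most two, that contains the $1$-skeleton $N^{(1)}$.*

**Proof of Lemma 4.6.** The conclusion holds for a point. By (T1), it suffices to show that it is preserved when a cell of dimension $k\ge2$ is attached. So let $(N,T)$ be given. By simplicial approximation, the attaching map may be taken to be a simplicial map $\varphi:\Sigma\to N$, where $\Sigma$ triangulates $S^{k-1}$.

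Order the vertices of $\Sigma$. The usual simplicial mapping cylinder $C(\varphi)$ consists of $N$ and all nonempty subsets of the sets
$$\{v_0,\dots,v_j\}\cup\{\varphi(v_j),\dots,\varphi(v_l)\},$$
where $v_0<\dots<v_l$ is a simplex of $\Sigma$ and $0\le j\le l$.

Delete the vertices of $\Sigma$ in decreasing order. When $v$ is the largest remaining vertex, every remaining simplex containing $v$ is still a simplex after $\varphi(v)$ is added. So $v$ can be moved linearly to $\varphi(v)$. This gives a deformation retraction of $C(\varphi)$ onto $N$ whose final map restricts to $\varphi$ on $\Sigma$. Consequently
$$N'=C(\varphi)\cup\operatorname{cone}(\Sigma)$$
has the homotopy type of $N$ with the cell attached.

Since $k\ge2$, the complex $\Sigma$ is connected; let $\Theta$ be a spanning tree. Let $\varphi_1:\Sigma^{(1)}\to T$ be the restriction of $\varphi$, and put
$$T'=C(\varphi_1)\cup\operatorname{cone}(\Theta)\subset N'.$$
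The two terms and their intersection $\Theta$ are contractible, so $T'$ is contractible. Its dimension is at most two.

Every edge of $C(\varphi)$ lies in $N$, lies in $\Sigma$, or has the form $\{v,\varphi(v')\}$ with $v\le v'$ equal or adjacent in $\Sigma$. All these edges belong to $C(\varphi_1)$. The edges through the apex belong to $\operatorname{cone}(\Theta)$. Hence $T'$ contains the $1$-skeleton of $N'$. $\square$

Fix $(N,T)$ as in Lemma 4.6. The letters $i,j$ denote vertices of $N$, the letters $\alpha,\beta$ denote nonempty simplices of $N$, and $T_2$ is the set of triangles of $T$. In the Euclidean space with basis $(e_\alpha)_{\alpha\in N}$, put
$$\sigma_i=\mathrm{co}\{e_\alpha:i\in\alpha\},\qquad Y=\bigcup_i\sigma_i .$$
A family $(\sigma_i)_{i\in I}$ has a common point exactly when $I$ is a simplex of $N$. Thus $Y\simeq|N|$ by (T2).

Let $\Delta$ be the simplex with barycentric coordinates
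$$t_{i\alpha}\quad(i\in\alpha\in N),\qquad z_\alpha\quad(\alpha\in T_2).$$
Set $t_{i\alpha}=0$ for $i\notin\alpha$ and $z_\alpha=0$ for $\alpha\notin T_2$. Write
$$t_i=\sum_\alpha t_{i\alpha}e_\alpha,\qquad z=\sum_\alpha z_\alpha e_\alpha,\qquad y=z+\sum_it_i .$$
Define a map of degree at most two by
$$P(t,z)=\Big(y,\ \ (t_i\otimes t_j)_{i\ne j},\ \ \big(z_\alpha(1-y_\alpha)\big)_\alpha,\ \ (z_\alpha t_{i\beta})_{i,\ \alpha\ne\beta}\Big).\tag{6}$$

To each simplex of $T$ we associate a subset of $\Delta$:

- For a vertex $i$, the set $A_i$ is given by $z=0$ and $t_j=0$ for all $j\ne i$.
- For an edge $\{i,j\}$, the set $A_{ij}$ consists of the points with $z=0$, $t_i=\tau y$ and $t_j=(1-\tau)y$, where $y\in\sigma_i\cap\sigma_j$ and $0\le\tau\le1$.
- For $\alpha\in T_2$, the set $A_\alpha$ is the tetrahedron given by $y=e_\alpha$.

Let $A$ be the union of these sets. It is closed and semialgebraic.

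**Lemma 4.7.** *Two distinct points of $\Delta$ with the same image under $P$ both belong to $A$.*

**Proof of Lemma 4.7.** Call the points $(t,z)$ and $(t',z')$. They have the same $y$. If $y=e_\alpha$ with $\alpha\in T_2$, both lie in $A_\alpha$.

Suppose this is not the case. Then $y_\alpha<1$ for every $\alpha\in T_2$, and the third group of coordinates in (6) gives $z=z'$. Thus $t\ne t'$, and the vector
$$w=\sum_it_i=\sum_it_i'$$
is nonzero. Put $S=\{i:t_i\ne0\}$, and define $S'$ similarly.

If one of $S,S'$ has at least two elements, the equalities $t_i\otimes t_j=t_i'\otimes t_j'$ give $S=S'$ and
$$t_i'=\lambda_it_i,\qquad\lambda_i>0,\qquad\lambda_i\lambda_j=1\quad(i\ne j\text{ in }S).$$
If $|S|\ge3$, all the $\lambda_i$ equal $1$, which contradicts $t\ne t'$. So $S=\{i,j\}$ and $\lambda_i\ne1$. The equality $t_i+t_j=\lambda_it_i+\lambda_i^{-1}t_j$ then gives $t_j=\lambda_it_i$.

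In this case, and also when $|S|=|S'|=1$, we can therefore write
$$t_i=\tau_iw,\qquad t_i'=\tau_i'w\qquad\text{for all }i .$$
Here $(\tau_i)$ and $(\tau'_i)$ are distinct probability vectors, each with at most two nonzero entries.

Suppose that $z\ne0$. Then $z_\alpha w_\beta>0$ for some $\alpha\ne\beta$. Otherwise $z$ and $w$ would both be supported on a single $\alpha\in T_2$, and $y$ would equal $e_\alpha$. The last group in (6) now gives $z_\alpha w_\beta\tau_i=z_\alpha w_\beta\tau_i'$ for all $i$, a contradiction.

Hence $z=0$ and $w=y$. Each of the two points lies in a set $A_i$ or $A_{ij}$, because $T$ contains every vertex and edge of $N$. $\square$

**Lemma 4.8.** *The set $A$ is contractible, and $P(A)$ deformation retracts onto $Y\times\{0\}$.*

**Proof of Lemma 4.8.** Let $F$ be the union of the sets $A_i$ and $A_{ij}$. It is obtained from the disjoint simplices $A_i\cong\sigma_i$ by attaching the cylinders $A_{ij}\cong(\sigma_i\cap\sigma_j)\times[0,1]$ along their ends. Replacing each $\sigma_i$ and each nonempty $\sigma_i\cap\sigma_j$ by a point defines a map $\pi:F\to|N^{(1)}|$. Since these simplices are contractible, $\pi$ is a homotopy equivalence [10, Proposition 4G.1].

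The tetrahedra $A_\alpha$, $\alpha\in T_2$, are pairwise disjoint. Each meets $F$ exactly in the boundary of its triangular face $z_\alpha=0$, and each deformation retracts onto that face. The map $\pi$ sends this boundary homeomorphically onto $\partial\alpha$. Thus $A$ is homotopy equivalent to $|N^{(1)}|$ with the triangles of $T_2$ attached. This space is $|T|$, so $A$ is contractible.

On $A$ the last two groups in (6) vanish. A point of $P(A)$ thus has the form $(y,R,0,0)$ with $y\in Y$. We check that $(y,\lambda R,0,0)\in P(A)$ for $0\le\lambda\le1$:

- On $A_i$ we have $R=0$.
- On $A_{ij}$, replace $\tau$ by a number $\tau'\in[0,1]$ with $\tau'(1-\tau')=\lambda\tau(1-\tau)$.
- On $A_\alpha$, replace $t$ by $\sqrt\lambda\,t$ and increase $z_\alpha$ so that the coordinates still sum to one.

Since $Y\times\{0\}=\bigcup_iP(A_i)$, scaling $R$ to zero is the required deformation retraction. $\square$

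**End of the proof of Theorem 3.4.** Lemmas 4.5, 4.7 and 4.8 give $P(\Delta)\simeq P(A)\simeq Y\simeq|N|$. $\square$

**Proof of Theorem 3.1.** Assume (b). If $m=1$, take $f=0$. If $m\ge2$, Theorem 3.4 provides a compact set $K\simeq X$ in a Euclidean space $E$ that is convex of degree $m$. Theorem 3.3 then gives (a) and the last assertion of the theorem.

Assume (a), and put $K=\partial^LJ_f(x)$. By Theorem 3.2, any two points of $K$ are joined by a polynomial arc in $K$, so $X$ is connected. If $m=1$, then $K$ is convex and $X$ is contractible.

Let $m=2$, and choose continuous maps $\iota:X\to K$ and $r:K\to X$ with $r\circ\iota\simeq\mathrm{id}_X$. By (T1) and Tietze's theorem, $r$ extends continuously to a neighbourhood of $K$ in the compact metric space $W$. If $\zeta$ is a loop in $X$, the proof of Theorem 3.2 shows that $\iota\circ\zeta$ contracts in this neighbourhood. Hence $r\circ\iota\circ\zeta$, and therefore $\zeta$, is null-homotopic in $X$. $\square$

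**Proof of Corollary 3.5.** (a) Let $K$ be the image of the triangle $\Delta_3$ under
$$P(t)=(t_1t_2,\ t_2t_3,\ t_3t_1).$$
This is a piece of a Steiner surface. An interior point of the triangle is determined by its image, whose three coordinates are positive. On the boundary, each side is folded at its midpoint onto a segment of its own coordinate axis, and the vertices go to $0$. Thus $K$ is the quotient of a disc with boundary word $aa^{-1}bb^{-1}cc^{-1}$, which is a two-sphere. Apply Theorem 3.3 with $m=2$.

(b) The kernel is $f(a,b)=|a|-|a-b|$. Let $\Phi$ be the distribution function of $\bar\rho$. In (3) we have
$$V_{\bar\rho}(a)=\operatorname{sign}a+2-4\Phi(a)\qquad(a\neq0).$$
If $\Phi(0)\ge1/2$, then $V_{\bar\rho}\le1$ almost everywhere. If $\Phi(0)\le1/2$, then $V_{\bar\rho}\ge-1$ almost everywhere. By (1) and (3), $\partial^LJ(0)$ is contained in the weakly closed set
$$\{\xi:\xi\le1\text{ a.e.}\}\cup\{\xi:\xi\ge-1\text{ a.e.}\}.\tag{7}$$

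Divide $\Omega$ into three sets of measure $1/3$. For $s$ in the $i$th set, let $\rho(s,\cdot)$ be uniform on $((i-1)\delta/3,\,i\delta/3)$. Then $Q(\rho)$ takes the values $(7/3,\,1,\,-1/3)$ on the three sets. After translating the three intervals by $-\delta$, it takes the values $(1/3,\,-1,\,-7/3)$.

These two functions do not depend on $\delta$, so both belong to $\partial^LJ(0)$ by (1). Their midpoint takes the values $(4/3,\,0,\,-4/3)$ and lies outside (7).

In both (a) and (b), the limiting subdifferential is weakly closed and not convex. It is therefore not weakly dense in the Clarke subdifferential. $\square$
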